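\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[pdfpagemode=UseNone,pdfstartview=FitH]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\inv}{^{\mathrm{i}}}
\newcommand{\X}{^{\mathrm{X}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\opt}{opt}

\title{Limits of universality of conformal prediction under distribution shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

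\begin{abstract}
  Vovk showed that, for independent and identically distributed data,
  replacing an arbitrary valid e-predictor by a conformal one
  costs at most a factor of $\e$, on average, in the e-values of false labels.
  He asked how much of this survives under distribution shift.
  This paper gives an answer for weighted conformal prediction,
  in which the training examples come from $K$ sources
  and the likelihood ratios are known up to normalization.
  For one source the worst-case cost is still $\e$, however strong the shift.
  For $K$ sources it is exponential in $K$:
  it approaches $\e^K$ in an example with label shift,
  and it is at most $\e^{10K}$ for all sample sizes and all likelihood ratios.
  When each of the $n$ training examples has its own source,
  universality fails completely.
  A valid predictor may then reject a false label at level $6\cdot2^{-n}$
  while every weighted conformal predictor gives that label a p-value above $0.99$.
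\end{abstract}

\section{Introduction}
\label{sec:introduction}

Conformal predictors \cite{Vovk/etal:2022,Angelopoulos/etal:2024}
are usually applied to data that are believed to be
independent and identically distributed (IID),
but they only exploit exchangeability.
Little is wasted in this way.
Nouretdinov, V'yugin, and Gammerman \cite{Nouretdinov/etal:2003}
proved this up to unspecified constants
and called the phenomenon the universality of conformal prediction.
Vovk \cite[Theorems~5 and~6]{Vovk:2025} found the constant.
An e-predictor that is valid for IID data can be converted into a conformal one
whose e-values for false labels are smaller, on average,
by a factor of at most $\e$ (Euler's number),
and no smaller factor works for this conversion.

These results need all examples to have the same distribution,
and the last question of \cite{Vovk:2025}
is how far they extend to settings such as that of
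Tibshirani et al.\ \cite{Tibshirani/etal:2019}.
There the examples are independent,
their distributions differ by known weight functions,
and \emph{weighted} conformal prediction restores validity
by conditioning on the bag of examples.
Vovk's proof changes the label of a randomly chosen example
and relies on the distribution of the resulting bag
being the same whichever example is chosen.
Under distribution shift this is no longer true.

The main message of this paper is that the worst-case loss
is governed by the number $K$ of different distributions, or \emph{sources},
in the training sequence.
If $K=1$, as in the standard problems of covariate shift \cite{Tibshirani/etal:2019}
and label shift \cite{Podkopaev/Ramdas:2021},
the factor $\e$ survives unchanged.
It does not extend to $K>1$:
we construct an example in which every weighted conformal predictor
loses a factor close to $\e^K$.
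The example has the right order of growth,
since we also prove that the loss never exceeds $\e^{10K}$.
The last bound is the hardest of the three results,
because it involves neither the sample size nor the weight functions.

Earlier work has mostly compared weighted conformal predictors
with predictors that are valid under all weighted exchangeable distributions.
Li \cite{Li:2026}, building on \cite{Tibshirani/etal:2026},
finds the optimal predictor in that class for one source under covariate shift.
He also gives an example in which requiring validity only for independent data
allows smaller prediction sets.
Our results measure the advantage of this weaker requirement
on the scale of e-values.
Weighted versions of de Finetti's theorem \cite{Barber/etal:2024,Tang:2023}
also connect weighted exchangeability with independence,
but they concern infinite sequences or initial segments of longer sequences,
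whereas a conformal predictor uses the whole of a finite sequence.

Section~\ref{sec:definitions} adapts the definitions of \cite{Vovk:2025} to several sources.
Section~\ref{sec:results} states the upper and lower bounds on the loss.
Section~\ref{sec:label} describes the example behind the lower bound,
which covers both e-values and p-values,
and Sect.~\ref{sec:conclusion} lists what remains open.
The proofs are in Appendix~\ref{app:proofs}.

\section{Definitions}
\label{sec:definitions}

An \emph{example} $z=(x,y)$ is an element of the product
$\mathbf{Z}=\mathbf{X}\times\mathbf{Y}$
of two measurable spaces, those of objects and of labels.
Fix $n\ge1$ and put $N:=n+1$.
In a \emph{data sequence} $\zeta=(z_1,\dots,z_N)$,
the first $n$ examples form the training sequence and $z_N$ is the test example.
We write $\zeta^y$ for $\zeta$ with the test label replaced by $y$,
and $\zeta_\pi:=(z_{\pi(1)},\dots,z_{\pi(N)})$ for a permutation $\pi$.
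A function of $\zeta$ is \emph{invariant} if no permutation changes it,
and \emph{train-invariant} if no permutation of the training sequence changes it.

A \emph{design with $K$ training sources} consists of measurable \emph{weight functions}
\[
  w_0,w_1,\dots,w_K:\mathbf{Z}\to(0,\infty)
\]
and of the sources $s(1),\dots,s(n)\in\{1,\dots,K\}$ of the training examples.
Source $k$ is used $n_k\ge1$ times,
and the test example comes from source $s(N):=0$.
The design is known to the predictor.
It is a \emph{covariate-shift} design if the weights depend only on the object,
and a \emph{label-shift} design if they depend only on the label.

A \emph{base measure} is a non-zero measure $Q$ on $\mathbf{Z}$
under which all $w_k$ are integrable.
It determines the distributions of the sources and of the data sequence:
\[
  Q_k(\mathrm{d}z):=\frac{w_k(z)\,Q(\mathrm{d}z)}{\int w_k\dd Q},
  \qquad
  R_Q:=Q_{s(1)}\times\dots\times Q_{s(N)}.
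\]
The assumption of \emph{weighted randomness} is that $\zeta\sim R_Q$
for an unknown base measure $Q$.
In statistics this is the model of biased sampling \cite{Vardi:1985}.

\begin{remark}\label{rem:normalize}
  Replacing each $w_k$ by $w_k/w_1$ and $Q$ by $Q_1$ does not change the model.
  So we may think of $Q$ as the distribution of the first source
  and of the $w_k$ as likelihood ratios known up to constant factors,
  which is all that weighted conformal prediction requires.
  If all weights are equal, we get the IID model.
\end{remark}

Put $W(\zeta):=\prod_{i=1}^N w_{s(i)}(z_i)$.
Under every $R_Q$,
the conditional distribution of the data sequence given its bag is
\begin{equation}\label{eq:U}
  U_\zeta
  :=
  \frac{\sum_\pi W(\zeta_\pi)\,\delta_{\zeta_\pi}}{\sum_\pi W(\zeta_\pi)},
\end{equation}
where $\delta$ with a subscript is a point mass.
Mixtures of the measures $U_\zeta$ are called \emph{weighted exchangeable}.

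Given a family of probability measures $R$ on $\mathbf{Z}^N$,
an \emph{e-variable} is a measurable $E:\mathbf{Z}^N\to[0,\infty]$
with $\int E\dd R\le1$ for all $R$ in the family,
and a \emph{p-variable} is a measurable $P:\mathbf{Z}^N\to[0,1]$
with $R(P\le\alpha)\le\alpha$ for all such $R$ and all $\alpha\in(0,1)$.
The family $(R_Q)$ gives \emph{weighted randomness} e- and p-variables,
and the family $(U_\zeta)$ gives the smaller classes
of \emph{weighted exchangeability} e- and p-variables.
As in \cite{Vovk:2025}, we also call them e- and p-predictors.
Their output is the function $y\mapsto E(\zeta^y)$ or $y\mapsto P(\zeta^y)$,
and an efficient predictor gives false labels large e-values or small p-values.

A \emph{weighted conformal} predictor
is a train-invariant weighted exchangeability predictor.
The p-predictors of \cite{Tibshirani/etal:2019} are of this kind.
Conversely, each $P$ of this kind is at least as large as one of them,
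namely the one that uses $-P$ as its nonconformity score.

Vovk's two operators have obvious weighted versions,
\[
  E\inv(\zeta):=\int E\dd U_\zeta,
  \qquad
  E\X(\zeta):=\frac{E(\zeta)}{E\inv(\zeta)},
\]
with $E\X:=1$ where $E\inv=0$.
Let $E$ be a weighted randomness e-predictor.
It is finite everywhere (take $Q:=\sum_i\delta_{z_i}$),
and $E\inv$ is an invariant weighted randomness e-variable.
The function $E\X$ is a weighted exchangeability e-predictor,
and it is weighted conformal whenever $E$ is train-invariant.

\section{Main results}
\label{sec:results}

False labels will be drawn from a Markov kernel $B$ from $\mathbf{Z}$ to $\mathbf{Y}$,
applied to the test example.
In binary classification, for instance, $B$ may simply flip the label.

\subsection{From weighted randomness e-prediction to weighted conformal e-prediction}
\label{subsec:e}

The first theorem bounds the price of replacing $E$ by $E\X$.

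\begin{theorem}\label{thm:upper}
  For a design with $K$ training sources, set
  \begin{equation}\label{eq:C}
    C:=
    \begin{cases}
      (1+1/n)^n & \text{if $K=1$}\\
      \e^{10K} & \text{if $K\ge2$}.
    \end{cases}
  \end{equation}
  Then, for every kernel $B$ and every weighted randomness e-predictor $E$,
  \begin{equation}\label{eq:G}
    G(\zeta)
    :=
    \frac1C
    \int\frac{E(\zeta^y)}{E\X(\zeta^y)}\,B(\mathrm{d}y\mid z_N)
  \end{equation}
  (where $0/0:=0$) is a weighted randomness e-variable.
\end{theorem}

In other words,
the expected ratio of the evidence against a false label found by $E$
to the evidence found by $E\X$ is at most $C$ under every $R_Q$.
By Markov's inequality, $E\X(\zeta^y)\ge\epsilon E(\zeta^y)/C$
with probability at least $1-\epsilon$.
Since $(1+1/n)^n<\e$,
the case $K=1$, $w_0=w_1$ gives \cite[Theorem~5]{Vovk:2025}.

The proof for $K=1$ is short (Sect.~\ref{subapp:one}).
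With $w_1=1$, the shift multiplies the density of the bag
by the total weight $S:=\sum_i w_0(z_i)$.
This factor can be removed by means of $1/S=\int_0^\infty\e^{-tS}\dd t$,
because $\e^{-tS}$ is a product over the examples
and so amounts to another base measure.

For $K\ge2$ the total weight is replaced by a ratio of permanents,
and we need a different argument (Sect.~\ref{subapp:many}).
We pool the examples and assign them to the sources at random.
There is a $K$-dimensional family of ways to do this,
and each member of the family turns $E\inv$ into an e-variable for the IID model.
We show that for every bag some member accounts well for the false label,
and that such a member can be pinned down by at most $K$ of the examples.
Each of these examples then costs a factor of $\e$.

The next theorem shows that the exponential growth in \eqref{eq:C} is unavoidable.

\begin{theorem}\label{thm:lower}
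  Let $K$ and $m$ be positive integers.
  Theorem~\ref{thm:upper} becomes false
  if $C$ is replaced by any number smaller than
  \[
    (1+1/m)^{mK},
  \]
  even if we only allow label-shift designs with $n_1=\dots=n_K=m$
  and train-invariant $E$.
\end{theorem}

For $K=1$ the two theorems agree for every $n$.
In general, the smallest constant that serves all designs with $K$ training sources
lies between $\e^K$ and $\e^{10K}$.
If each training example has its own source ($m=1$), the loss can approach $2^n$.
Theorem~\ref{thm:lower} will be deduced from the stronger Theorem~\ref{thm:strong} below.

\subsection{From weighted randomness p-prediction to weighted conformal p-prediction}
\label{subsec:p}

Calibration carries Theorem~\ref{thm:upper} over to p-values,
exactly as in \cite[Corollary~7]{Vovk:2025}.

\begin{corollary}\label{cor:p}
  Let $\delta\in(0,1)$, and let $C$ be given by \eqref{eq:C}.
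  For every weighted randomness p-predictor $P$
  there is a weighted exchangeability p-predictor $P'$,
  train-invariant if $P$ is,
  such that
  \[
    \frac{\delta}{C}
    \int\frac{P'(\zeta^y)}{P(\zeta^y)^{1-\delta}}\,B(\mathrm{d}y\mid z_N)
  \]
  is a weighted randomness e-variable for every kernel $B$.
\end{corollary}

Indeed, $E:=\delta P^{\delta-1}$ is a weighted randomness e-predictor
and $P':=\min(1,1/E\X)$ is a weighted exchangeability p-predictor
\cite[Sect.~2]{Vovk/Wang:2021},
and it remains to apply \eqref{eq:G}.

\section{Label shift and optimality results}
\label{sec:label}

A large ratio $E/E\X$ is not by itself a failure of conformal prediction,
for three reasons pointed out in \cite[Sect.~4]{Vovk:2025}.
Another conformal predictor might do better than $E\X$,
the conformal e-value might already be large,
and the true data sequence might be unlikely.
None of these applies to the following result.

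\begin{theorem}\label{thm:strong}
  Let $K$ and $m$ be positive integers, $n:=mK$, $a\ge1$, and $\epsilon\in(0,1)$.
  Put
  \[
    \alpha:=\frac{a^{m/(m+1)}}{m+1}\left(1+\frac1m\right)^{-mK},
    \qquad
    \beta:=\frac{a}{a+m}.
  \]
  There are a label-shift design with $\mathbf{Y}=\{0,\dots,K\}$ and $n_1=\dots=n_K=m$,
  a data sequence $\zeta$, and a label $y$ different from its test label
  with the following properties.
  \begin{enumerate}
  \item
    $R_Q(\{\zeta\})\ge1-\epsilon$ for some base measure $Q$.
  \item
    There are a train-invariant weighted randomness p-predictor $P$ and e-predictor $E$ with
    \[
      P(\zeta^y)=1/E(\zeta^y)\le(1+\epsilon)\alpha.
    \]
  \item
    All weighted exchangeability p-predictors $P'$ and e-predictors $E'$ satisfy
    \[
      P'(\zeta^y)\ge(1-\epsilon)\beta,
      \qquad
      1/E'(\zeta^y)\ge(1-\epsilon)\beta.
    \]
  \end{enumerate}
\end{theorem}

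For $a=1$ we have $\beta/\alpha=(1+1/m)^{mK}$, the constant in Theorem~\ref{thm:lower}.
Larger values of $a$ make weighted conformal prediction useless against $y$.
With five sources of 100 examples each and $a=100$,
we get $\alpha<0.007$ and $\beta=1/2$.
With $m=1$ and $a=100$, we get $\alpha=5\cdot2^{-n}$ and $\beta>0.99$,
which is the example in the abstract.
Randomization does not help:
the proof shows that $U_{\zeta^y}(\{\zeta^y\})\ge(1-\epsilon)\beta$,
so a smoothed weighted conformal predictor rejects $y$ at level $t$
with probability at most $t/((1-\epsilon)\beta)$.

The idea is to arrange the sources in a cycle.
Source $k\ge1$ practically only produces the labels $k-1$ and $k$,
and the test source only produces $0$ and $K$.
Whatever $Q$ is, the odds of $K$ against $0$ for the test source
are proportional to the product over $k$
of the odds of $k$ against $k-1$ for source $k$.
Suppose every training source has produced only its smaller label.
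Then each source supplies an independent piece of evidence, worth about $\e$,
that this product is small,
and we can confidently reject the test label $K$.
Conditioning on the bag discards this evidence.
Given the bag, there are just two explanations of the label $K$:
either it belongs to the test example,
or each source has taken one label from the next source in the cycle.
The odds between them are $a:m$, however long the cycle is.
The details are in Sect.~\ref{subapp:strong}.

\begin{remark}
  A large label space is not essential.
  Encode the labels $k<K$ as the examples $(k,0)$ and the label $K$ as the example $(0,1)$,
  and give all other examples negligible weights.
  The same proof then gives Theorem~\ref{thm:strong} for binary classification,
  with weights that depend on both the object and the label.
\end{remark}

\begin{remark}
  The factor $\e^K$ in \eqref{eq:G} is needed
  even for the exponential tilts $w_k(y):=\e^{ky}$ on $\mathbf{Y}=\R$.
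  Let $n_1=\dots=n_K=m$, and let $A$ be the event that the bag consists of $m$ copies
  of each of $0,t,\dots,(K-1)t$ and one copy of $Kt$.
  As $t\to\infty$, the distribution \eqref{eq:U} on $A$ concentrates on the sequences
  whose labels are ordered in the same way as their sources.
  In these sequences each source $k\ge1$ produces the label $kt$ exactly once.
  Hence $\sup_QR_Q(A)\le(1-1/m)^{(m-1)K}+o(1)$,
  and $E:=1_A/\sup_QR_Q(A)$ has $E\X=1$.
  Under $Q(\{jt\}):=\e^{-tj(j+2)/2}$, $j=0,\dots,K$,
  source $k\ge1$ produces $(k-1)t$ with probability tending to 1,
  and then the false label $Kt$ puts the data sequence in $A$.
  So $C\ge(1-1/m)^{-(m-1)K}$, which tends to $\e^K$ as $m\to\infty$.
\end{remark}

\begin{remark}\label{rem:mild}
  Two restrictions on the weights limit the loss regardless of $K$.
  If each ratio $w_k/w_0$ varies over $\mathbf{Z}$ by a factor of at most $\Lambda$,
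  Theorem~\ref{thm:upper} holds with $C=\e\Lambda$.
  For covariate-shift designs it holds with $C=\e(n+1)$.
  Both facts follow by Vovk's method; see Sect.~\ref{subapp:one}.
  A loss of $2^n$ therefore needs strong shifts that involve the labels.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The universality of conformal prediction survives an arbitrary known shift
between the training and test distributions, with the same constant.
When the training examples come from several sources,
the worst-case loss is exponential in their number
and bounded in the sample size.

The following questions remain open:
\begin{itemize}
\item
  For $K\ge2$ we have only located the base of the exponential between $\e$ and $\e^{10}$.
  Does Theorem~\ref{thm:upper} hold with $C=\e^K$?
\item
  What is the worst-case loss for covariate shift with $K$ sources?
  Our upper bound is $\min(\e^{10K},\e(n+1))$,
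  and our examples use weights that depend on the labels.
\item
  The predictor in Theorem~\ref{thm:strong} is tailored to one bag.
  Is there a practical method that multiplies the evidence from different sources
  in the same way?
\end{itemize}

\appendix
\section{Proofs}
\label{app:proofs}

Put $F:=E\inv$.
The integrand in \eqref{eq:G} is at most $F(\zeta^y)$,
and the relabelled test example is independent of the training sequence.
To prove Theorem~\ref{thm:upper} it therefore suffices to show that
\begin{equation}\label{eq:goal}
  I
  :=
  \int F(z_1,\dots,z_n,z^*)\,Q_{s(1)}(\mathrm{d}z_1)\cdots Q_{s(n)}(\mathrm{d}z_n)
  \le C
\end{equation}
for every invariant weighted randomness e-variable $F$,
base measure $Q$, and $z^*\in\mathbf{Z}$.
We fix $F$, $Q$, and $z^*$.

\subsection{Proof of Theorem~\ref{thm:upper} for one source and of Remark~\ref{rem:mild}}
\label{subapp:one}

Let $K=1$.
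By Remark~\ref{rem:normalize},
we may assume that $w_1=1$ and that $Q$ is a probability measure.
Write $w:=w_0$ and $w^*:=w(z^*)$.
The validity of $F$ means that every base measure $\mu$ satisfies
\begin{equation}\label{eq:valid-one}
  \int F(\zeta)\,w(z_N)\,\mu^N(\mathrm{d}\zeta)
  \le
  \mu(\mathbf{Z})^n\int w\dd\mu.
\end{equation}
For $t>0$ let $\varphi(t):=\int\e^{-tw}\dd Q$, and take
\[
  \mu:=\e^{-tw}Q+\frac{\varphi(t)}{n}\,\delta_{z^*}.
\]
Expand $\mu^N$ and keep the $N$ terms that contain $\delta_{z^*}$ exactly once.
Put $S:=w^*+\sum_{i\le n}w(z_i)$.
Since $F$ is invariant, \eqref{eq:valid-one} gives
\[
  \frac{\varphi}{n}
  \int F(z_1,\dots,z_n,z^*)\,S\,\e^{-t(S-w^*)}\dd Q^n
  \le
  \left(1+\frac1n\right)^n\varphi^n
  \left(-\varphi'+\frac{w^*\varphi}{n}\right).
\]
After multiplication by $n\e^{-tw^*}/\varphi$, the right-hand side is a derivative:
\[
  \int F(z_1,\dots,z_n,z^*)\,S\,\e^{-tS}\dd Q^n
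  \le
  -\left(1+\frac1n\right)^n
  \frac{\mathrm{d}}{\mathrm{d}t}\left(\e^{-tw^*}\varphi(t)^n\right).
\]
Integrating over $t\in(0,\infty)$, we obtain $I\le(1+1/n)^n$.

For Remark~\ref{rem:mild}, let $K$ be arbitrary.
The bound on $w_k/w_0$ implies $Q_0\ge Q_k/\Lambda$.
Under the base measure $Q+t\delta_{z^*}$,
example $i$ has the distribution $(Q_{s(i)}+\theta_i\delta_{z^*})/(1+\theta_i)$,
where the $\theta_i>0$ are proportional to $t$.
Choose $t$ so that $\sum_i\theta_i=1$; then $\prod_i(1+\theta_i)\le\e$.
Keeping the terms with one $\delta_{z^*}$,
we get $1\ge\e^{-1}\sum_i\theta_iI/\Lambda=I/(\e\Lambda)$.

Under covariate shift,
relabelling each example by $B$ independently with probability $1/N$
does not lead out of the model.
With probability at least $1/(\e N)$, only the test example is relabelled.
So the expectation of $F(\zeta^y)$ is at most $\e N$.

\subsection{Proof of Theorem~\ref{thm:upper} for several sources}
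\label{subapp:many}

Let us call $0,\dots,K$ \emph{colours}.
For $v=(v_0,\dots,v_K)\in\R^{K+1}$ define
\[
  p_v(k\mid z):=\frac{\e^{v_k}w_k(z)}{\sum_l\e^{v_l}w_l(z)}.
\]
(This is the usual way of pooling biased samples; cf.\ \cite{Vardi:1985,Geyer:1994}.)
Adding a constant to all $v_k$ changes nothing,
and $\int\dots\dd v$ will be the integral over $(v_1,\dots,v_K)\in\R^K$ with $v_0=0$.

Given a data sequence $\zeta$,
colour each $z_j$ independently according to $p_v(\cdot\mid z_j)$.
The \emph{count vector} of a colouring lists how often each colour is used.
Let $L_v(\bc)$ be the probability that the count vector is $\bc$;
it is an invariant function of $\zeta$.
We have
\begin{equation}\label{eq:L}
  L_v(\bc)=q_{\bc}\exp\Bigl(\langle v,\bc\rangle-\sum_{j=1}^N\phi_j(v)\Bigr),
  \qquad
  \phi_j(v):=\ln\sum_k\e^{v_k}w_k(z_j),
\end{equation}
where $q_{\bc}$ is the coefficient of $x^{\bc}$
in $q(x):=\prod_j\sum_kw_k(z_j)x_k$.
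Let $\rho_j(u,v)\in[0,1]$ be the total variation distance
between $p_u(\cdot\mid z_j)$ and $p_v(\cdot\mid z_j)$,
and let $\rho:=\sum_j\rho_j$.
Writing $\be_0,\dots,\be_K$ for the unit vectors, we fix $b\in\{1,\dots,K\}$ and set
\[
  \bn:=(0,n_1,\dots,n_K),
  \qquad
  \ba:=\bn+\be_0,
  \qquad
  \bb:=\bn+\be_b.
\]
Thus $\ba$ is the count vector of the design,
and $\bb$ results from attributing the test example to training source $b$.

A \emph{hypertree} is a family $\tau=(S_j)_{j\in J}$, $J\subseteq\{1,\dots,N\}$,
of sets of colours such that $|S_j|\ge2$, $\sum_{j\in J}(|S_j|-1)=K$,
and the hypergraph on $\{0,\dots,K\}$ with the edges $S_j$ is connected.
Put
\[
  D_\tau(v):=\prod_{j\in J}\Bigl((|S_j|-1)!\prod_{k\in S_j}p_v(k\mid z_j)\Bigr).
\]
This function depends on only $|J|\le K$ of the examples,
which will play the role of a compression set
in the sense of \cite{Littlestone/Warmuth:1986}.

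The following four lemmas hold for every $\zeta$.
They are proved in Sections~\ref{subapp:max}--\ref{subapp:mass}.

\begin{lemma}\label{lem:max}
  $\sup_vL_v(\bb)\le37^{K/2}\sup_vL_v(\ba)$.
\end{lemma}

\begin{lemma}\label{lem:near}
  For every $u$ there is $h$ such that
  $L_u(\bb)\le13^KL_h(\ba)\,\e^{-\rho(u,h)/2}$.
\end{lemma}

\begin{lemma}\label{lem:spread}
  For every $h$,
  \[
    L_h(\ba)\le14^K\sum_\tau\int L_v(\ba)\,\e^{-\rho(h,v)}D_\tau(v)\dd v.
  \]
\end{lemma}

\begin{lemma}\label{lem:mass}
  For every $u$, the functions
  $H_{\tau,v}:=D_\tau(v)\prod_{j\notin J}\e^{-\rho_j(u,v)/2}$
  satisfy
  \[
    \sum_\tau\int H_{\tau,v}\dd v\le19^K.
  \]
\end{lemma}

Lemmas~\ref{lem:near} and~\ref{lem:spread}
and the triangle inequality for $\rho$ give, for all $u$ and $\zeta$,
\begin{equation}\label{eq:pointwise}
  L_u(\bb)\le182^K\sum_\tau\int L_v(\ba)\,H_{\tau,v}\dd v.
\end{equation}

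We now use the validity of $F$.
Put $\omega_i:=i!/i^i$ and $\omega_0:=1$, so that $\omega_{i-1}\le\e\,\omega_i$,
and put $\kappa:=\omega_n/\prod_{k\ge1}\omega_{n_k}$.
Let $\mu$ be a probability measure on $\mathbf{Z}$.
Then $Q':=\mu/\sum_l\e^{v_l}w_l$ is a base measure,
and $p_v(k\mid z)\mu(\mathrm{d}z)=t_kQ'_k(\mathrm{d}z)$
for some positive numbers $t_k$ with sum 1.
Summing over the colourings with count vector $\ba$ and using the invariance of $F$,
we get
\begin{equation}\label{eq:iid}
  \int F\,L_v(\ba)\dd\mu^N
  =
  N!\prod_k\frac{t_k^{a_k}}{a_k!}\int F\dd R_{Q'}
  \le
  \frac{\omega_N}{\omega_n}\,\kappa,
\end{equation}
since the product is largest for $t_k=a_k/N$.
Fix $r\in\{1,\dots,N\}$ examples $z'_1,\dots,z'_r$
and apply \eqref{eq:iid} to $\frac{N-r}{N}\mu+\frac1N\sum_i\delta_{z'_i}$
in place of $\mu$.
In the expansion of the $N$th power of this measure,
the terms that contain each $\delta_{z'_i}$ exactly once
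have total weight $\omega_N/\omega_{N-r}$.
Therefore, when $r$ examples are fixed and the others are integrated out,
\begin{equation}\label{eq:fixed}
  \int F\,L_v(\ba)\dd\mu^{N-r}
  \le
  \frac{\omega_{N-r}}{\omega_n}\,\kappa
  \le
  \e^{r-1}\kappa.
\end{equation}

Let $\lambda:=\frac1n\sum_{k\ge1}n_kQ_k$ and $z_N:=z^*$.
Fix $\tau$, $v$, and the examples $z_j$ with $j\in J\cup\{N\}$;
there are $r\le K+1$ of them.
As a function of the other examples,
$H_{\tau,v}$ is a constant times a product
of one and the same bounded positive function of each example.
Apply \eqref{eq:fixed} to the probability measure $\mu$
whose density w.r.t.\ $\lambda$ is proportional to that function,
and then integrate over the fixed training examples.
This gives
\[
  \int F\,L_v(\ba)\,H_{\tau,v}\dd\lambda^n
  \le
  \e^K\kappa\int H_{\tau,v}\dd\lambda^n.
\]
By \eqref{eq:pointwise}, Tonelli's theorem, and Lemma~\ref{lem:mass},
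\begin{equation}\label{eq:almost}
  \int F\,L_u(\bb)\dd\lambda^n\le(182\cdot19\,\e)^K\kappa
  \qquad\text{for all $u$ and $b$}.
\end{equation}

Finally, take $\e^{u_k}:=n_k/\int w_k\dd Q$ for $k\ge1$ and let $u_0\to-\infty$.
The limit $p$ of $p_u$ satisfies
$p(k\mid z)\lambda(\mathrm{d}z)=\frac{n_k}{n}Q_k(\mathrm{d}z)$ for $k\ge1$.
Choose $b\ge1$ with $p(b\mid z^*)\ge1/K$.
One way to get the count vector $\bb$
is to give $z^*$ the colour $b$ and the training sequence the count vector $\bn$.
By Fatou's lemma, the lower limit of the left-hand side of \eqref{eq:almost} is at least
\[
  \frac1K\,n!\prod_{k\ge1}\frac{(n_k/n)^{n_k}}{n_k!}\;I
  =
  \frac{\kappa I}{K}.
\]
Hence $I\le K(3458\,\e)^K\le(6916\,\e)^K<\e^{10K}$, which is \eqref{eq:goal}.

\subsection{Proof of Lemma~\ref{lem:max}}
\label{subapp:max}

We follow Gurvits \cite{Gurvits:2008} in removing one variable at a time
from a stable polynomial and tracking its capacity;
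see \cite{Csikvari/Schweitzer:2020} for the probabilistic form of his method.
The usual bounds for one step depend on the exponents or on the degree.
Here we need a two-sided estimate of each step in terms of a variance.

A polynomial is \emph{stable} if it does not vanish
when all its variables have positive imaginary parts.
Differentiating a stable polynomial, or substituting a real number for a variable,
gives a stable polynomial or zero \cite[Lemma~2.4]{Wagner:2011}.
Call $f(x_0,\dots,x_k)$, $k\ge1$, \emph{good}
if it is stable, homogeneous of some degree $d\ge1$,
and has a positive coefficient at every monomial of degree $d$.
For a vector $\bc$ of nonnegative integers with sum $d$,
let $f^{\bc}$ be the sum of the terms of $f$ in which $x_k$ has exponent $c_k$,
and put
\[
  \capa_{\bc}f:=\inf_{x>0}\frac{f(x)}{x^{\bc}},
  \qquad
  \gamma_{\bc}(f):=\frac{\capa_{\bc}f^{\bc}}{\capa_{\bc}f}.
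\]
We will prove that, for good $f$,
\begin{equation}\label{eq:step}
  \|\bc-\bc'\|_1=2
  \quad\Longrightarrow\quad
  \gamma_{\bc'}(f)\le\sqrt{37}\,\gamma_{\bc}(f).
\end{equation}
This implies the lemma.
Indeed, renumber the sources so that $b=1$.
Let $f_K:=q$ and, for $k=K,\dots,2$,
let $f_{k-1}$ be the coefficient of $x_k^{n_k}$ in $f_k$.
All $f_k$ are good.
For $\bc\in\{\ba,\bb\}$, by \eqref{eq:L} and telescoping,
\[
  \sup_vL_v(\bc)
  =
  \frac{q_{\bc}}{\capa_{\bc}q}
  =
  \prod_{k=1}^K\gamma_{(c_0,\dots,c_k)}(f_k),
\]
and \eqref{eq:step} applies to each factor.

To prove \eqref{eq:step}, put $\psi(v):=\ln f(\e^{v_0},\dots,\e^{v_k})$.
Under $\Prob_v$, let the random vector $X$ take the value $\bc$
with probability proportional to $\e^{\langle v,\bc\rangle}$
times the coefficient of $x^{\bc}$ in $f$.
Its mean is $\nabla\psi(v)$, and its covariance matrix is the Hessian of $\psi$.
Let $V(v)$ be the variance of $X_k$,
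and let $\theta_{il}:=-\partial_i\partial_l\psi$ for $i\ne l$.
By homogeneity, $\partial_i^2\psi=\sum_{l\ne i}\theta_{il}$.
We need three facts.

\medskip\noindent
\emph{(a) $\theta_{il}\ge0$ and $|\partial_i\theta_{il}|\le\theta_{il}$.}
When all variables are in the open upper half-plane,
$(\partial f/\partial x_l)/f$ is a sum of terms $1/(x_l-\xi)$ with $\operatorname{Im}\xi\le0$,
so its imaginary part is nonpositive.
Fix all variables except $x_i$ at positive values.
Then $f$ is a polynomial in $x_i$ of degree $d$ with negative roots.
By continuity, the real rational function
$\partial_l\psi=x_l(\partial f/\partial x_l)/f$ of $x_i$
has a nonpositive imaginary part in the upper half-plane.
So its poles are simple, with positive residues.
As it vanishes at infinity,
it equals $\sum_t\beta_t/(x_i+r_t)$ with $\beta_t,r_t>0$.
Therefore $\theta_{il}=\sum_t\beta_tx_i/(x_i+r_t)^2$,
and $\partial_i=x_i\,\partial/\partial x_i$
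multiplies the $t$th term by $(r_t-x_i)/(r_t+x_i)\in[-1,1]$.

\medskip\noindent
\emph{(b) $\|\nabla V\|_1\le2V$ and $|V(v)-V(v')|\le\|\nabla\psi(v)-\nabla\psi(v')\|_1$.}
For $l\ne k$ we have $\partial_lV=-\partial_k\theta_{kl}$,
so $|\partial_lV|\le\theta_{kl}$ by (a).
Also $\sum_l\partial_lV=0$.
This gives the first inequality.
As in any exponential family with finite support,
$\nabla\psi$ is a diffeomorphism from $\{v_0=0\}$
onto the relative interior of the convex hull of the support.
So we can move from $v$ to $v'$ in such a way that $\nu:=\nabla\psi$ runs along a segment.
Along this path,
\[
  |\dot V|\le\sum_{l\ne k}\theta_{kl}\,|\dot v_l-\dot v_k|,
  \qquad
  \dot\nu_l=\sum_{i\ne l}\theta_{il}(\dot v_l-\dot v_i).
\]
For $T:=\{l:\dot v_l>\dot v_k\}$,
\[
  \sum_{l\in T}\dot\nu_l
  =
  \sum_{l\in T,\,i\notin T}\theta_{il}(\dot v_l-\dot v_i)
  \ge
  \sum_{l\in T}\theta_{kl}(\dot v_l-\dot v_k).
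\]
The set $\{l:\dot v_l<\dot v_k\}$ is treated symmetrically.
Hence $|\dot V|\le\|\dot\nu\|_1$, and the second inequality follows.

\medskip\noindent
\emph{(c) $(1+12V)^{-1/2}\le\max_i\Prob_v(X_k=i)\le(1+2V)^{-1/2}$.}
Bounds of this kind are well known \cite{Bobkov/etal:2022}.
For the lower one, add to $X_k$ an independent uniform variable on $[0,1]$
and recall that a density bounded by $M$ has variance at least $1/(12M^2)$.
For the upper one, note that the generating function of $X_k$ has real roots,
so $X_k$ is distributed as a sum of independent Bernoulli variables.
Its characteristic function is therefore at most $\e^{-V(1-\cos t)}$ in absolute value,
and
\[
  \max_i\Prob_v(X_k=i)
  \le
  \frac1{2\pi}\int_{-\pi}^{\pi}\frac{\mathrm{d}t}{1+V(1-\cos t)}
  =
  (1+2V)^{-1/2}.
\]

\medskip
Now write $\psi_{\bc}(v):=\psi(v)-\langle v,\bc\rangle$.
Then $\ln\capa_{\bc}f=\inf\psi_{\bc}>-\infty$, and
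\begin{equation}\label{eq:cap}
  \ln\capa_{\bc}f^{\bc}
  =
  \inf_v\bigl(\psi_{\bc}(v)+\ln\Prob_v(X_k=c_k)\bigr).
\end{equation}
The expression under the infimum does not depend on $v_k$.
The probabilities of the values $0,\dots,d$ of $X_k$ are positive and log-concave,
so we may always choose $v_k$ to make $c_k$ a mode.
By (c),
\[
  \ln\capa_{\bc}f^{\bc}\ge\inf\Psi,
  \qquad\text{where }
  \Psi:=\psi_{\bc}-\tfrac12\ln(1+12V).
\]
A smooth function that is bounded below has a minimizing sequence
along which its gradient tends to 0
(add $\epsilon\sqrt{1+\|v\|_2^2}$, minimize, and let $\epsilon\to0$).
Let $v^t$ be such a sequence for $\Psi$.
By (b), the gradient of $\frac12\ln(1+12V)$ has $\ell_1$-norm at most 1.
Thus
\[
  \|\nabla\psi(v^t)-\bc\|_1\le1+o(1),
  \qquad
  \ln\gamma_{\bc}(f)\ge-\tfrac12\ln(1+12V(v^t))-o(1).
\]
Let $u^t$ be such a sequence for $\psi_{\bc'}$.
By \eqref{eq:cap} and (c),
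\[
  \nabla\psi(u^t)\to\bc',
  \qquad
  \ln\gamma_{\bc'}(f)\le-\tfrac12\ln(1+2V(u^t))+o(1).
\]
By (b), $V(v^t)\le V(u^t)+3+o(1)$.
Since $(37+12V)/(1+2V)\le37$ for $V\ge0$, we obtain \eqref{eq:step}.

\subsection{Proof of Lemma~\ref{lem:near}}
\label{subapp:near}

Replacing $w_k$ by $\e^{u_k}w_k$, we may assume $u=0$.
All entries of $\ba$ are positive,
so $L_v(\ba)$ attains its maximum at some $\hat v$.
List the colours so that $\hat v$ is nondecreasing.
Write $\hat v=h+g$ by splitting each increment $t\ge0$ of $\hat v$
into the increment $(t-\ln2)^+$ of $h$ and the increment $\min(t,\ln2)$ of $g$.
By \eqref{eq:L},
\begin{equation}\label{eq:swap}
  \ln\frac{L_h(\ba)\,L_g(\bb)}{L_{\hat v}(\ba)\,L_0(\bb)}
  =
  g_b-g_0+\sum_j\bigl(\phi_j(h+g)-\phi_j(g)-\phi_j(h)+\phi_j(0)\bigr),
\end{equation}
and $g_b-g_0\ge-K\ln2$.

Fix $j$, let $T:=\{k:p_h(k\mid z_j)>p_0(k\mid z_j)\}$, and let $g':=(\ln2)1_T$.
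The set $T$ has the form $\{k:h_k>\text{const}\}$ and does not contain all colours.
If it is non-empty, $h$ jumps on entering $T$,
and so $g$ jumps there by exactly $\ln2$.
Hence both $h$ and $g-g'$ are nondecreasing.
The mixed second derivative of $\phi_j$ in these two directions is, at any point,
the covariance of two nondecreasing functions of a random colour,
and so is nonnegative.
Therefore the $j$th summand in \eqref{eq:swap} is at least
\[
  \phi_j(h+g')-\phi_j(g')-\phi_j(h)+\phi_j(0)
  =
  \ln\frac{1+p_h(T\mid z_j)}{1+p_0(T\mid z_j)}
  \ge
  \frac{\rho_j(0,h)}{2}.
\]
By Lemma~\ref{lem:max}, $L_g(\bb)\le37^{K/2}L_{\hat v}(\ba)$.
Substituting these bounds into \eqref{eq:swap} proves the lemma,
as $2\sqrt{37}<13$.

\subsection{Proof of Lemma~\ref{lem:spread}}
\label{subapp:spread}

We surround $h$ by a random polyhedron and look at one of its vertices.
Assume $h=0$ and write $p_{jk}:=p_0(k\mid z_j)$.
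For a given $v$ put
\[
  M_{jk}:=\sum_lp_{jl}\e^{v_l-v_k}=\frac{p_{jk}}{p_v(k\mid z_j)},
  \qquad
  A_{jk}:=\sum_lp_{jl}\bigl(\e^{v_l-v_k}-1\bigr)^+.
\]
Then
\begin{equation}\label{eq:MA}
  \max(1,M_{jk})\le1+A_{jk},
  \qquad
  p_{jl}\e^{v_l-v_k}=M_{jk}\,p_v(l\mid z_j).
\end{equation}

Draw independent colours $\sigma_j\sim p_0(\cdot\mid z_j)$,
and let $\bc$ be their count vector.
Draw further independent variables $T_{jl}>0$ with
\[
  \Prob(T_{jl}\ge t)=\exp\bigl(-2p_{jl}(\e^t-1)^+\bigr),
  \qquad t\in\R.
\]
The density of $T_{jl}$ at $t$ is at most $2p_{jl}\e^t\,\Prob(T_{jl}\ge t)$.
The polyhedron
\[
  \Pi:=\{v:\ v_0=0,\ v_l-v_{\sigma_j}\le T_{jl}\text{ for all $j$ and all $l\ne\sigma_j$}\}
\]
contains 0 and contains no line.
If $\sigma'$ is any colouring with count vector $\ba$,
then $\langle v,\ba-\bc\rangle=\sum_j(v_{\sigma'_j}-v_{\sigma_j})$,
which is bounded above on $\Pi$.
So this linear function attains its maximum over $\Pi$ at a vertex,
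and the maximum is nonnegative.

At that vertex, $K$ linearly independent constraints $(j,l)$ are tight,
and the corresponding pairs $\{\sigma_j,l\}$ form a spanning tree on the colours.
Grouping them by $j$ gives a hypertree $\tau$ with $\sigma_j\in S_j$ for all $j\in J$.
Given $\sigma$ and $\tau$,
the vertex is a linear function, with determinant $\pm1$,
of the $K$ tight variables $T_{jl}$.
The union bound therefore gives
\begin{equation}\label{eq:union}
  1\le
  \sum_\tau\sum_\sigma\int
  1_{\{\langle v,\ba-\bc\rangle\ge0\}}
  \prod_{j=1}^Np_{j\sigma_j}\e^{-2A_{j\sigma_j}}
  \prod_{j\in J}\prod_{l\in S_j\setminus\{\sigma_j\}}2p_{jl}\e^{v_l-v_{\sigma_j}}
  \dd v,
\end{equation}
where $\sigma$ ranges over the colourings with $\sigma_j\in S_j$ for $j\in J$.
By \eqref{eq:L}, the indicator is at most
\[
  \e^{\langle v,\ba-\bc\rangle}
  =
  \frac{L_v(\ba)}{L_0(\ba)}\prod_{j=1}^NM_{j\sigma_j}.
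\]
After this substitution, the sum over $\sigma$ in \eqref{eq:union} factorizes over $j$.

By \eqref{eq:MA}, the factor for $j\notin J$ is
\begin{align*}
  \sum_kp_{jk}M_{jk}\e^{-2A_{jk}}
  &\le
  \sum_k\frac{p_{jk}}{1+A_{jk}}
  \le
  \sum_k\min\bigl(p_{jk},p_v(k\mid z_j)\bigr)\\
  &=
  1-\rho_j(0,v)
  \le
  \e^{-\rho_j(0,v)}.
\end{align*}
The factor for $j\in J$ with $|S_j|=r+1$ is, again by \eqref{eq:MA},
\[
  \Bigl(\sum_{k\in S_j}2^rM_{jk}^{r+2}\e^{-2A_{jk}}\Bigr)
  \prod_{l\in S_j}p_v(l\mid z_j).
\]
Here $A_{jk}\ge M_{jk}-1$,
and $M^{r+2}\e^{2-2M}$ is largest at $M=(r+2)/2$.
So the sum in parentheses is at most $\e^{-1}r!\,\eta_r$, where
\[
  \eta_r:=\frac{(r+1)(r+2)^{r+2}\,\e^{1-r}}{4\,r!}.
\]
We have $\eta_1=13.5$ and $\eta_{r+1}/\eta_r\le(r+2)(r+3)/(r+1)^2\le3$,
whence $\eta_r\le14^r$.
Also $\e^{-1}\le\e^{-\rho_j(0,v)}$.
The numbers $r$ sum to $K$ over $j\in J$,
so the product of all factors is at most $14^K\e^{-\rho(0,v)}D_\tau(v)$.
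Multiplying \eqref{eq:union} by $L_0(\ba)$ completes the proof.

\subsection{Proof of Lemma~\ref{lem:mass}}
\label{subapp:mass}

We interpret $D_\tau$ as the density of a tie in a race of exponential clocks
and then count the ties.
The coupling by clocks is the one studied in \cite{Angel/Spinka:2019},
and counting trees by their degree vectors is an idea from \cite{Postnikov:2009};
we prove what we need of both.

Assume $u=0$.
Let $t_{jk}$ be independent exponential variables with rates $p_0(k\mid z_j)$.
The \emph{winners} for example $j$ at $v$
are the colours $k$ that minimize $\ln t_{jk}-v_k$.
For a fixed $v$, the winner is almost surely unique
and is distributed as $p_v(\cdot\mid z_j)$.
For each hypertree $\tau$ there is a unique $v^\tau$ with $v^\tau_0=0$
at which, for each $j\in J$,
the numbers $\ln t_{jk}-v^\tau_k$, $k\in S_j$, coincide.
Call $\tau$ \emph{active} if, for each $j\in J$,
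all colours in $S_j$ are winners at $v^\tau$.
Almost surely there are no other ties at $v^\tau$,
so an active $\tau$ is determined by $v^\tau$.

The distribution of $v^\tau$, restricted to the event that $\tau$ is active,
has the density $D_\tau$.
To see this, fix $v$ and $j\in J$ with $|S_j|=r+1$.
Up to a common factor, the variables $t_{jk}\e^{-v_k}$
are exponential with rates $p_v(k\mid z_j)$.
Take the $r$ differences between the logarithm of one of those in $S_j$
and the logarithms of the others in $S_j$.
Their density at 0, on the event that the variables outside $S_j$ are larger, is
\[
  \int_0^\infty t^r\e^{-t}\dd t\prod_{k\in S_j}p_v(k\mid z_j)
  =
  r!\prod_{k\in S_j}p_v(k\mid z_j).
\]
The change of variables from all $K$ such differences to $v^\tau$ has determinant $\pm1$.

For $j\notin J$, the clocks of example $j$ are independent
of $v^\tau$ and of the event that $\tau$ is active.
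Write $p:=p_0(\cdot\mid z_j)$, $p':=p_v(\cdot\mid z_j)$, and $\rho_j:=\rho_j(0,v)$.
Colour $k$ wins both at 0 and at $v$ with probability
\[
  \frac{1}{\sum_l\max(p_l/p_k,\,p'_l/p'_k)}
  \ge
  \frac{\min(p_k,p'_k)}{1+\rho_j}.
\]
So the winner changes with probability at most $2\rho_j/(1+\rho_j)$.
Let $Y_\tau$ be the number of $j\notin J$ whose winners at 0 and at $v^\tau$ differ.
Since
\[
  1-\frac14\cdot\frac{2\rho_j}{1+\rho_j}
  \ge
  \frac1{1+\rho_j/2}
  \ge
  \e^{-\rho_j/2},
\]
we conclude that
\begin{equation}\label{eq:count}
  \sum_\tau\int H_{\tau,v}\dd v
  \le
  \mathbb{E}\sum_{\tau\text{ active}}(3/4)^{Y_\tau}.
\end{equation}

It remains to bound the last sum.
For an active $\tau$, join each example to its winners at $v^\tau$.
This bipartite graph is connected and has $N+K+1$ vertices and $N+K$ edges,
so it is a tree.
Let $d_k+1$ be the degree of colour $k$.
If we root the tree at $k$ and give each example the colour of its parent,
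we get a colouring by winners with count vector $\bd+\be_k$.
Let $\opt(\bc)$ be the minimum of $\sum_j\ln t_{j\sigma_j}$
over the colourings $\sigma$ with count vector $\bc$.
A colouring by winners minimizes $\sum_j(\ln t_{j\sigma_j}-v^\tau_{\sigma_j})$
over all colourings.
Hence $\opt(\bd+\be_k)-v^\tau_k$ does not depend on $k$.
Thus $\bd$ determines $v^\tau$, and so determines $\tau$.

Let $\bc$ be the count vector of the winners at 0.
This colouring differs from the one obtained by rooting the tree at 0
on at most $Y_\tau+K$ examples.
So the integer vector $\mathbf{x}:=\bd+\be_0-\bc$ has sum 0
and satisfies $\|\mathbf{x}\|_1\le2(Y_\tau+K)$.
Its last $K$ entries determine $\tau$.
Therefore, almost surely,
\[
  \sum_{\tau\text{ active}}\Bigl(\frac34\Bigr)^{Y_\tau}
  \le
  \Bigl(\frac43\Bigr)^K
  \Biggl(\sum_{i\in\mathbb{Z}}\Bigl(\frac{\sqrt3}{2}\Bigr)^{|i|}\Biggr)^{\!K}
  =
  \Bigl(\frac43\bigl(7+4\sqrt3\bigr)\Bigr)^K
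  <
  19^K.
\]
Together with \eqref{eq:count}, this proves the lemma.

\subsection{Proof of Theorems~\ref{thm:strong} and~\ref{thm:lower}}
\label{subapp:strong}

Let $|\mathbf{X}|=1$, so that examples can be identified with labels.
Put
\[
  w_0(0):=m,\quad w_0(K):=a,
  \qquad
  w_k(k-1):=m,\quad w_k(k):=1\quad(k=1,\dots,K),
\]
and let all other weights equal a small $\delta>0$.
In $\zeta$, each example from source $k\ge1$ has the label $k-1$,
and the test label is 0.
The false label is $y:=K$.

For property~1, take $Q(\{k\}):=\eta^k$.
As $\delta\to0$,
\[
  R_Q(\{\zeta\})\to\Bigl(\frac{m}{m+\eta}\Bigr)^n\frac{m}{m+a\eta^K},
\]
and the limit exceeds $1-\epsilon$ for a small $\eta>0$.

For property~3, note that $U_{\zeta^y}$ gives each distinct rearrangement of $\zeta^y$
a probability proportional to its weight $W$.
The bag of $\zeta^y$ has $m$ copies of each of $0,\dots,K-1$ and one copy of $K$.
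Consider the rearrangements whose weight has no factor $\delta$.
Their test label is $K$ or 0.
\begin{itemize}
\item
  If it is $K$, source $K$ must take all copies of $K-1$,
  then source $K-1$ must take all copies of $K-2$, and so on.
  We get $\zeta^y$ itself, of weight $am^n$.
\item
  If it is 0, source $K$ must take the label $K$ and $m-1$ copies of $K-1$.
  The remaining copy goes to source $K-1$, and so on.
  There are $m^K$ such sequences, each of weight $m^{n-K+1}$,
  so their total weight is $m^{n+1}$.
\end{itemize}
Hence $U_{\zeta^y}(\{\zeta^y\})\to a/(a+m)=\beta$ as $\delta\to0$.
Validity under $U_{\zeta^y}$ forces both $P'(\zeta^y)$ and $1/E'(\zeta^y)$
to be at least $U_{\zeta^y}(\{\zeta^y\})$,
which gives property~3 for a small $\delta$.

For property~2, we first check that $R_Q(\{\zeta^y\})\le\alpha$
for all $Q$ and all $\delta$.
We may assume that $Q$ gives every label a positive mass.
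Put $r_k:=Q(\{k\})/Q(\{k-1\})$ and $r:=r_1\cdots r_K=Q(\{K\})/Q(\{0\})$.
Dropping the terms with $\delta$ from the normalizing constants
and applying the inequality of arithmetic and geometric means to each factor,
we get
\begin{align*}
  \frac1{R_Q(\{\zeta^y\})}
  &\ge
  \Bigl(1+\frac{m}{ar}\Bigr)\prod_{k=1}^K\Bigl(\frac{m+r_k}{m}\Bigr)^m\\
  &\ge
  (m+1)(ar)^{-m/(m+1)}\prod_{k=1}^K\Bigl(\frac{m+1}{m}\Bigr)^mr_k^{m/(m+1)}
  =
  \frac1\alpha.
\end{align*}
Let $A$ be the set of sequences obtained from $\zeta^y$ by permuting the training examples.
Then $R_Q(A)$ equals $R_Q(\{\zeta^y\})$ times $\sum_{\zeta'\in A}W(\zeta')/W(\zeta^y)$.
This factor does not depend on $Q$,
and by the first case above it tends to 1 as $\delta\to0$.
So $\alpha^*:=\sup_QR_Q(A)\le(1+\epsilon)\alpha$ for a small $\delta$.
Set $E:=1_A/\alpha^*$, and let $P$ equal $\alpha^*$ on $A$ and 1 elsewhere.
These predictors have property~2, and Theorem~\ref{thm:strong} is proved.

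To deduce Theorem~\ref{thm:lower}, take $a=1$
and let $B$ send the label 0 to the label $K$.
If \eqref{eq:G} is a weighted randomness e-variable,
properties 1--3 with $E':=E\X$ give
\[
  1\ge(1-\epsilon)\,G(\zeta)
  \ge
  \frac{(1-\epsilon)^2}{1+\epsilon}\,\frac{\beta}{\alpha C}
  =
  \frac{(1-\epsilon)^2}{1+\epsilon}\,\frac{(1+1/m)^{mK}}{C}.
\]
If $C<(1+1/m)^{mK}$, this fails for a small $\epsilon$.

\end{document}
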